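# Asymptotic normality and confidence intervals for derivatives of arbitrary trained neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Bellec (2020) obtained confidence intervals (CIs) for regression coefficients from the derivatives of a two-layer network whose first layer is frozen. They observed that the length of these CIs follows the generalization error. This paper shows that CIs with this property can be built from every learning algorithm, including networks of any depth trained in any way.

We study the de-biased average gradient under repeated cross-fitting, with $n$ observations, $p$ features of known distribution and an arbitrary regression function. The learner need not be consistent, stable or continuous in the data. Its prediction error only needs a bounded moment of order greater than two.

There are three results. (1) As the number of repetitions grows, however slowly, the studentized estimate becomes normal to any prescribed accuracy outside a subspace of dimension $O(\log n)$. In particular this holds for all but $O(\log n)$ coordinates. (2) Its squared standard error is asymptotically the generalization error of the trained ensemble divided by $n$. (3) The order $\log n$ is optimal: there are problems in which no procedure gives valid intervals of this length on that many coordinates.

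## 1 Setting, contributions and related work

**Trained networks as black boxes.** Let $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\in[n]$, be the observations and let $X$ have rows $x_i^\top$. A *learner* takes a training sample and a random seed and returns a function $\hat f:\mathbb R^p\to\mathbb R$, in a jointly measurable way. It may include the choice of architecture, non-convex training, early stopping and tuning.

Fix $K\ge2$ dividing $n$, with $n\ge 6K$, and put $m=n-n/K$. Draw $M$ independent uniform partitions $\mathcal I_1,\dots,\mathcal I_M$ of $[n]$ into $K$ folds of equal size. For each fold $I\in\mathcal I_\mu$, train $\hat f_{\mu,I}$ on the $m$ observations outside $I$, in random order and with a fresh seed. The ensemble, its out-of-fold versions and the residuals are

$$\bar f=\frac1{MK}\sum_{\mu,I}\hat f_{\mu,I},\qquad \bar f_i=\frac1M\sum_{\mu,\,I\ni i}\hat f_{\mu,I},\qquad \hat r_i=y_i-\bar f_i(x_i).\tag{1}$$

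**Nonparametric data generating process.** The $z_i$ are iid with law $P$. The law of $x$ is known and satisfies $\mathbb E[xx^\top]=I_p$. No model is imposed on $y$ given $x$. The target is the vector of best linear coefficients, $\beta=\mathbb E[xy]$.

For Gaussian features and a smooth regression function $f$, we have $\beta=\mathbb E[\nabla f(x)]$. In the linear and random quadratic models of Shen and Bellec (2020), $\beta$ is their regression vector.

Write $P[\cdot]$ for integration over a new observation $z=(x,y)$, with everything else fixed. The estimate, its standard error and the generalization error are

$$\hat\beta=P[x\bar f(x)]+\frac{X^\top\hat r}{n},\qquad L=\frac{\|\hat r\|}{n},\qquad \mathrm{Err}(\bar f)=P[(y-\bar f(x))^2].\tag{2}$$

The first term of $\hat\beta$ involves only the known law of $x$. For Gaussian features it is the average gradient of $\bar f$.

**Asymptotic setting.** Our bounds hold in finite samples. They give limit theorems when $n\to\infty$, $M\to\infty$ and $p/\log n\to\infty$. There is no upper bound on $p$ and no required rate for $M$.

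### 1.1 Contributions

**Asymptotic normality for every learner.** Let $d(u)$ be the bounded-Lipschitz distance between $u^\top(\hat\beta-\beta)/L$ and $N(0,1)$. For bounded residuals, Theorem 1 gives a positive semidefinite matrix $Q$ of trace at most one such that

$$d(u)^2\le C\Big(\log n\cdot u^\top Qu+\frac{\log n}{n}+\frac1M\Big)\qquad\text{for all unit vectors }u.$$

A learner can therefore spoil normality in only $O(\log n)$ dimensions. Theorem 2 replaces boundedness by a moment condition.

**CI length is the generalization error.** The same theorems give $nL^2=\mathrm{Err}(\bar f)+o_{\mathbb P}(1)$, even if $\mathrm{Err}(\bar f)$ does not concentrate. Any change of width, depth, activation or optimizer that improves the ensemble's predictions shortens the CIs accordingly.

**A matching impossibility result.** Theorem 3 exhibits $\log_2(n/K)$ coordinates on which intervals of this length undercover, whichever estimator they are centered at. The exceptional set is thus a feature of the problem.

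### 1.2 Related literature

**De-biasing in proportional dimensions.** De-biasing goes back to Zhang and Zhang (2014). Bellec and Zhang (2023) treat convex penalized least squares, and Shen and Bellec (2020) treat ridge regression on random features. Bellec and Tan (2024) and Han and Xu (2024) treat iterative algorithms. These methods avoid refitting, and each relies on the form of the estimator. The idea of proving normality for most coordinates comes from this literature. So does the link between CI length and prediction error, which Han and Xu (2023) also develop for ridge regression.

**Cross-fitting.** The estimate $\hat\beta$ is the de-biased machine learning estimate of Chernozhukov et al. (2018) with a known Riesz representer, averaged over partitions. See Newey and Stoker (1993) and Klyne and Shah (2023) for average derivatives. The usual limit theorems require the fitted function to converge to a fixed, possibly incorrect, limit (Fava, 2025), or to be stable (Bayle et al., 2020; Zrnic and Candès, 2024; Austern and Zhou, 2025). Chen, Syrgkanis and Austern (2022) require each observation to have influence $o(n^{-1/2})$, and show that their equicontinuity lemma fails at order $n^{-1/2}$. In proportional dimensions, least squares already has influence of that order.

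**Learners that do not stabilize.** Jiang et al. (2022) compute a non-vanishing covariance between folds for linear and logistic fits. He and Yan (2026) study non-normal limits. The closest general result is that of Fava (2026). It proves normality with a corrected variance under a weaker stability condition and a locality condition. Locality is an assumption on conditional covariances similar to our $\Lambda$ in (7). We prove that $\Lambda$ is small in most directions for every learner.

Single splits and sequential fitting (Luedtke and van der Laan, 2016) do allow arbitrary learners, at the cost of training or evaluating on less data. To our knowledge, no earlier central limit theorem for cross-fitting is free of assumptions on how the learner depends on its data.

**Ingredients of the proof.** The first inequality of Proposition B.1 is the stability of bagging, due to Soloff, Barber and Willett (2024); we add a second-order version. Proposition B.2 is the double-centering bound of Bayle et al. (2020) and Chen, Syrgkanis and Austern (2022), a discrete relative of the second-order Stein formula (Bellec and Zhang, 2021). Proposition B.3(iii) is a form of the level-one inequality (Talagrand, 1996; Chang, 2002). Our use of Stein's method is in the spirit of Chatterjee (2008).

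### 1.3 Notation

The vectors $e_1,\dots,e_p$ form the canonical basis. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|g\|_P^2=P[g^2]$. Norms $\|\cdot\|_{L^\nu}$ are taken over all randomness. The variable $Z$ is standard normal, with distribution function $\Phi$.

## 2 Asymptotic normality and confidence intervals from an arbitrary learner

Given its training set, each fold contributes a centered iid sum to $\hat\beta-\beta$. The difficulty is that each observation also trains the networks evaluated on the other folds. This dependence can change both the variance and the shape of the limit. We show that it is confined to a few directions under the following assumptions.

**Assumption 1 (data).** *We have $\mathbb E[xx^\top]=I_p$, $\mathbb E y^2<\infty$ and $\mathbb E[\mathrm{Var}(y\mid x)]\ge\theta^2>0$. For all unit vectors $u$ and symmetric matrices $A$,*
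$$\mathbb E\exp\big((u^\top x)^2/\kappa^2\big)\le2,\qquad \mathrm{Var}(x^\top Ax)\le\kappa^4\|A\|_F^2 .$$

**Assumption 2 (learner).** *For some $\nu\in(2,\infty]$ we have $\|y-\hat f(x)\|_{L^\nu}\le b$, where $\hat f$ is trained on $m$ observations independent of $(x,y)$.*

The conditions on $x$ cover Gaussian features, independent standardized sub-Gaussian entries, and the uniform law on the sphere of radius $\sqrt p$. Assumption 2 holds for every learner with clipped output when $y$ has a bounded $\nu$-th moment.

### 2.1 Bounded residuals

**Definition 1.** *For a unit vector $u$, let $\zeta(u)=u^\top(\hat\beta-\beta)/L$, with $\zeta(u)=0$ if $L=0$. Let*
$$d(u)=\sup\big\{|\mathbb E\psi(\zeta(u))-\mathbb E\psi(Z)|:\ \psi\text{ is 1-Lipschitz},\ |\psi|\le1\big\}.$$

Smoothing an indicator over a window of width $\sqrt{d(u)}$ bounds the Kolmogorov distance by $2\sqrt{d(u)}$. In particular $\mathbb P(L=0)\le4\sqrt{d(u)}$, and for all $t>0$,

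$$\big|\mathbb P\big(|u^\top(\hat\beta-\beta)|\le tL\big)-(2\Phi(t)-1)\big|\le8\sqrt{d(u)}.\tag{3}$$

**Theorem 1.** *Under Assumptions 1 and 2 with $\nu=\infty$, there is a deterministic positive semidefinite matrix $Q$ with $\operatorname{trace}Q\le1$ such that, for every unit vector $u$,*

$$d(u)^2\le C\Big(\log n\cdot u^\top Qu+\frac{\log n}{n}+\frac1M\Big).\tag{4}$$

*Moreover,*

$$b^{-2}\,\mathbb E\Big(\sqrt n\,L-\sqrt{\mathrm{Err}(\bar f)}\Big)^2\le C\Big(\frac1n+\frac1M\Big).\tag{5}$$

*Here $C\le c\,(K\kappa b/\theta)^c$ for a universal constant $c$.*

The matrix $Q$ depends on $P$ and on the learner. The constant $C$ depends on them only through $\kappa$ and $b/\theta$. Averaging (4) over coordinates removes $Q$:

$$\frac1p\sum_{j=1}^pd(e_j)^2\le C\Big(\frac{\log n}{p}+\frac{\log n}{n}+\frac1M\Big).$$

### 2.2 Unbounded residuals

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\nu>2$, and let $\epsilon>0$. There is a deterministic positive semidefinite $Q$ with $\operatorname{trace}Q\le1$ such that (4) and (5) hold with $\epsilon$ added to their right-hand sides. The constant $C$ depends only on $(\epsilon,K,\kappa,\nu,b/\theta)$.*

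**Corollary 1.** *Fix $(K,\kappa,\nu,b/\theta)$ and let Assumptions 1 and 2 hold.*

*(i) For each $\epsilon>0$ there is $C_\epsilon$ with the following property. If $n,M\ge C_\epsilon$, there are a subspace $V$ with $\dim V\le C_\epsilon\log n$ and a set $J\subset[p]$ with $|J|\ge p-C_\epsilon\log n$ such that*
$$\sup_t|\mathbb P(\zeta(u)\le t)-\Phi(t)|\le\epsilon$$
*for all unit vectors $u\perp V$ and all $u=e_j$ with $j\in J$.*

*(ii) If $n,M\to\infty$ and $p/\log n\to\infty$, the fraction of the intervals $\hat\beta_j\pm\Phi^{-1}(1-\alpha/2)L$, $j\in[p]$, that contain $\beta_j$ converges to $1-\alpha$ in probability.*

### 2.3 Derivatives at the observed data, and prescribed directions

For Gaussian features, the integral in (2) can be replaced by derivatives at the data:

$$\tilde\beta=\frac1n\sum_{i=1}^n\big[\nabla\bar f_i(x_i)+x_i\hat r_i\big].$$

This is the out-of-fold counterpart of the statistic of Shen and Bellec (2020).

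**Corollary 2.** *Let $x\sim N(0,I_p)$, let $\hat f$ be locally Lipschitz, and let $\Gamma=\mathbb E[\nabla\hat f(x)\nabla\hat f(x)^\top]$ be finite. Then Theorems 1 and 2 hold for $\tilde\beta$, with $8K\theta^{-2}u^\top\Gamma u$ added to the right-hand side of (4).*

The exceptional dimension becomes $O(\log n+\mathbb E\|\nabla\hat f(x)\|^2)$.

Symmetry can identify the good directions. Call a learner *equivariant* under an orthogonal matrix $O$ if replacing each training input $x_i$ by $Ox_i$ changes the law of $\hat f$ into that of $\hat f(O^\top\cdot)$. Fully connected networks with iid centered Gaussian initialization, trained by stochastic gradient descent, are equivariant under every $O$.

**Corollary 3.** *In Theorems 1 and 2:*

*(i) Suppose that $P$ is invariant, and the learner equivariant, under permutations of a set $J_0$ of coordinates. For every $u=e_j$ with $j\in J_0$, one may replace $u^\top Qu$ by $1/|J_0|$.*

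*(ii) Suppose that $x\sim N(0,I_p)$, that the learner is equivariant under every $O$, and that the law of $y$ given $x$ depends only on $\Pi x$. Here $\Pi$ is an orthogonal projection of rank at most $p/2$. For every $u$, one may replace $u^\top Qu$ by $\|\Pi u\|^2+2/p$.*

For example, take iid features and such a network. Every irrelevant feature then has an asymptotically exact test, provided there are many more than $\log n$ irrelevant features.

### 2.4 The exceptional directions cannot be avoided

**Theorem 3.** *Fix $K\ge5$. Let $n=K2^q$, $p\ge q$ and $x\sim N(0,I_p)$, and let $M$ be arbitrary. There are a learner and a finite family of laws $P_\chi$ that satisfy Assumptions 1 and 2 with $\nu=\infty$, $b=2$ and $\theta^2=e^{-K}/8$, and for which the following holds. For every sequence of estimators $\check\beta$, possibly randomized, and every $t>0$,*

$$\limsup_{q\to\infty}\min_\chi\frac1q\sum_{j\le q}\mathbb P_\chi\Big(|\check\beta_j-\beta_j|\le t\max\Big\{L,\sqrt{\mathrm{Err}(\bar f)/n}\Big\}\Big)\le2\Phi\Big(t\sqrt{\tfrac{3\pi}{2K}}\Big)-1.\tag{6}$$

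*Consequently $\max_\chi\sum_{j\le q}d(e_j)^2\ge c_K\log n$ for some $c_K>0$ and all large $q$.*

The right-hand side of (6) is below the nominal level $2\Phi(t)-1$, and it tends to zero as $K$ grows. The last statement shows that the factor $\log n$ in front of $u^\top Qu$ in (4) cannot be replaced by $o(\log n)$. Taking $p=q$ shows that Corollary 1(ii) can fail when $p$ is of order $\log n$.

## 3 Examples and some observations

**Feature learning shortens the intervals.** In proportional dimensions, random features capture only the linear part of the regression function (Ghorbani et al., 2021). The nonlinear part therefore stays in the CI length. By (5), it is removed to exactly the extent that the trained ensemble learns it.

By Jensen's inequality, $\mathrm{Err}(\bar f)$ is at most the average error of the members. The constant in Theorem 1 is polynomial in $K$, so $K$ may grow slowly. Each member is then trained on $(1-o(1))n$ observations, while all $n$ are used for evaluation.

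**Leave-one-out is not valid for every learner.** Some dependence on $K$ is necessary. Take $K=n$, $2\le p\le n/2$, Gaussian features, and $y$ uniform on $\{\pm1/4\}$ and independent of $x$. Let $X'$ consist of the first $p-1$ columns of $X$. After sorting the rows of $X'$, let $w$ be the lexicographically largest point of $\{w\in[-1,1]^n:X'^\top w=0\}$. This point is a vertex, so at least $n/2$ of its entries are $\pm1$.

Given $n-1$ observations and a query $x$, let the learner complete the design with $x$. It returns the entry of $w$ belonging to $x$, multiplied by the signs of all $n$ entries of the last column. Each fit is bounded and odd in the last coordinate, and $\hat r=(y_i)_{i\le n}\pm w$. For $j<p$ it follows that $n\hat\beta_j=\sum_ix_{ij}y_i\sim N(0,n/16)$, whereas $\|\hat r\|\ge(2^{-1/2}-1/4)\sqrt n$. Hence $|\zeta(e_j)|\le0.55|Z_j|$ with $Z_j$ standard normal, for all $p-1$ of these coordinates.

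**Conclusion.** With a known design in dimension $p\gg\log n$, any predictor yields CIs for almost all coefficients, with length set by its generalization error. The guarantee requires refitting, and outside symmetric settings it does not say which coordinates are exceptional. We do not know whether it holds for a single partition, $M=1$.

## Appendix A. Outline of the proof

We first clip the residuals and average over all partitions. This turns $\sqrt n\,u^\top(\hat\beta-\beta)$ into a leave-one-out sum for a bagged learner. After bagging, one observation has influence $O(n^{-1/2})$, and the mixed influence of two is $O(n^{-1})$.

These bounds alone do not give normality. Stein's method leaves error terms of order one, chiefly the conditional covariance $\Lambda$ between the two roles of an observation. The main step bounds each error by a quadratic form in $u$ of small trace. Bessel's inequality handles all terms but one. The remaining term integrates $x$ against a product of two influences, which may be concentrated on an event of probability $1/n$. Such an event can shift the mean of $x$ by only $O(\sqrt{\log n})$ in Euclidean norm.

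## Appendix B. Supporting propositions

### B.1 Notation and constants

Let $\phi(z;z_1,\dots,z_m)\in[-1,1]$ be measurable and symmetric in its last $m$ arguments, and let $\theta\in(0,1]$. The propositions below use only the conditions on $x$ in Assumption 1, which force $\kappa\ge1$. The symbols $\lesssim$, $O(\cdot)$ and $C$ hide factors of at most $c(K\kappa/\theta)^c$, with $c$ universal.

For $A\subset[n]$, let $U^A(z)$ be the average of $\phi(z;z_S)$ over the $m$-subsets $S$ of $[n]\setminus A$. Superscripts list deleted indices, so $U=U^\emptyset$ and $U^{kl}=U^{\{k,l\}}$. For distinct $k,l\notin A$, put
$$D_kU^A=U^A-U^{A\cup\{k\}},\qquad D_lD_kU^A=D_kU^A-D_kU^{A\cup\{l\}}.$$

Let $\mathbb E_i$ integrate out $z_i$ only, and let $\Delta_i=\mathrm{Id}-\mathbb E_i$. The $\Delta_i$ are commuting orthogonal projections on $L^2$. For a unit vector $u$, define
$$a_i=u^\top x_i,\qquad r_i=U^i(z_i),\qquad \xi_i=\Delta_i(a_ir_i),\qquad T=n^{-1/2}\sum_i\xi_i,$$
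$$R^A=\|U^A\|_P^2,\qquad v=\frac1{\max(\sqrt R,\theta)},\qquad v_i=\frac1{\max(\sqrt{R^i},\theta)},\qquad W=vT,$$
where $R=R^\emptyset$. Finally, set

$$\Lambda=\sum_{k\ge2}\mathbb E_1[\xi_1\xi_k].\tag{7}$$

### B.2 Elementary bounds

**Proposition B.1.** *For $|A|\le2$, every $z$ and every data set,*
$$\sum_{k\notin A}(D_kU^A(z))^2\le2K,\qquad \sum_{k,l\notin A,\ k\ne l}(D_lD_kU^A(z))^2\le7K^2.$$

By exchangeability, it follows that for every fixed $z$,

$$\mathbb E(D_kU^A(z))^2\lesssim n^{-1},\qquad \mathbb E(D_lD_kU^A(z))^2\lesssim n^{-2}.\tag{8}$$

The same bounds hold conditionally on $z=z_i$ when $i\in A$.

**Proposition B.2.** *Let $k,l$ range over a subset of $[n]$. Let $H_k$ and $H_{kl}$ be square integrable functions of the data, with $H_{kl}$ not depending on $z_l$. Then*
$$\mathbb E\Big(\sum_k\Delta_kH_k\Big)^2\le\sum_k\mathbb EH_k^2+\sum_{k\ne l}\mathbb E(H_k-H_{kl})^2.$$

**Proposition B.3.** *Let $t_n=\kappa\sqrt{20\log n}$ and let $g$ be a bounded function of $z$.*

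*(i) $\|P[xg]\|\le\|g\|_P$ and $\|P[(xx^\top-I_p)g]\|_F\le\kappa^2\|g\|_P$.*

*(ii) For $j\in\{1,2\}$ and any random variable $Y\ge0$, $\ \mathbb E[|u^\top x|^jY]\le t_n^j\,\mathbb EY+Cn^{-5}\|Y\|_{L^2}$.*

*(iii) $\|P[xg]\|\le t_nP[|g|]+Cn^{-5}\sup|g|$.*

**Proposition B.4.** *We have*
$$\mathbb ET^2\lesssim1,\qquad \mathbb E(\Delta_1T)^2\lesssim\frac1n,\qquad \sum_i(v-v_i)^2\lesssim1,\qquad \mathbb E\Big(\frac{\|r\|^2}n-R\Big)^2\lesssim\frac1n.$$

### B.3 Normal approximation

**Proposition B.5.** *There is a deterministic positive semidefinite $Q$ with $\operatorname{trace}Q\le1$ such that, for every unit vector $u$,*
$$\mathbb E\big|\mathbb E_1\xi_1^2-R^1\big|+\sqrt n\,\mathbb E\big|\mathbb E_1[\xi_1(v-v_1)]\big|+\mathbb E|\Lambda|\ \lesssim\ \eta(u):=\sqrt{\log n\,(u^\top Qu+1/n)}.$$

**Proposition B.6.** *For every unit vector $u$ and every 1-Lipschitz $\psi$,*
$$|\mathbb E\psi(W)-\mathbb E\psi(Z)|\le C\eta(u)+\mathbb E(1-R^1/\theta^2)_+.$$

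## Appendix C. Proofs

### C.1 Proofs of Theorems 1 and 2

Rescale so that $b=1$; then $\theta\le1$. Write $\rho(z)=y-\hat f(x)$, and let $[\rho]_\lambda$ be $\rho$ clipped to $[-\lambda,\lambda]$, where $\lambda\ge1$. For $z$ independent of $\hat f$, put
$$\tau^2=\sup_{\|u\|=1}\mathbb E\big[(1+(u^\top x)^2)(\rho(z)-[\rho]_\lambda(z))^2\big].$$

Below, $C_0$ depends only on $(K,\kappa,\nu,\theta)$, while $C_\lambda$ may also depend on $\lambda$. If $\nu=\infty$, take $\lambda=1$. Then $\tau=0$ and all constants are polynomial in $K\kappa/\theta$.

If $\nu<\infty$, let $\gamma=(\nu-2)/2$. We have $(\rho-[\rho]_\lambda)^2\le|\rho|^{2+\gamma}\lambda^{-\gamma}$ and $2+\gamma<\nu$, so Hölder's inequality gives $\tau^2\le C_0\lambda^{-\gamma}$. In both cases $\mathbb E[(u^\top x)^2\rho^2]\le C_0$.

Let $\phi$ be the average of $[\rho]_\lambda$ over the seed and the order of the training sample. Define $U,r,T,R,W$ from this $\phi$. Appendix B applies after dividing $\phi$ and $\theta$ by $\lambda$, which leaves $W$ unchanged.

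**Step 1: removing the partitions.** By (1) and (2),

$$\hat T:=\sqrt n\,u^\top(\hat\beta-\beta)=\frac1M\sum_{\mu=1}^M\frac1{\sqrt n}\sum_{I\in\mathcal I_\mu}\sum_{i\in I}\big(a_i\rho_{\mu,I}(z_i)-P[(u^\top x)\rho_{\mu,I}]\big).\tag{9}$$

Given the fold and its fit, each innermost sum has $n/K$ centered iid terms. By the triangle inequality over folds, the $\mu$-th term of (9) has second moment at most $K\,\mathbb E[(u^\top x)^2\rho^2]$. In particular $\|\hat T\|_{L^2}\le C_0$.

The objects $\hat r/\sqrt n\in\mathbb R^n$ and $y-\bar f\in L^2(P)$ are also averages over $\mu$. Their terms have mean squared norm at most $\mathbb E\rho^2$. All three objects are linear in the residual functions, so clipping changes each of them by at most $\sqrt K\tau$ in $L^2$.

After clipping, the $M$ terms are iid given the data. Their conditional means are $T$, $r/\sqrt n$ and $U$, because the training set of the fit that holds out $i$ is a uniform $m$-subset of $[n]\setminus\{i\}$. Hence each of
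$$|\hat T-T|,\qquad \|\hat r-r\|/\sqrt n,\qquad \|y-\bar f-U\|_P$$
has $L^2$ norm at most $\omega:=\sqrt K(\tau+\lambda/\sqrt M)$.

**Step 2: the standard error.** Put $s=1/v=\max(\sqrt R,\theta)$ and $\hat s=\sqrt nL$. Since $\mathrm{Err}(\bar f)\ge\theta^2$, both $(\theta-\sqrt R)_+$ and $|s-\mathrm{Err}(\bar f)^{1/2}|$ are at most $\|y-\bar f-U\|_P$. Also,
$$\Big|\frac{\|r\|}{\sqrt n}-s\Big|\le\frac1\theta\Big|\frac{\|r\|^2}n-s^2\Big|\le\frac1\theta\Big|\frac{\|r\|^2}n-R\Big|+2(\theta-\sqrt R)_+.$$
Proposition B.4 now gives

$$\|\hat s-s\|_{L^2}\le3\omega+C_\lambda n^{-1/2},\qquad \|\hat s-\mathrm{Err}(\bar f)^{1/2}\|_{L^2}\le4\omega+C_\lambda n^{-1/2}.\tag{10}$$

Moreover, $(1-R^1/\theta^2)_+\le2\theta^{-1}\{(\theta-\sqrt R)_++\|D_1U\|_P\}$. By (8), its mean is at most $C_0\omega+C_\lambda n^{-1/2}$.

**Step 3: studentization.** We have $\zeta(u)=\hat T/\hat s$ and $W=T/s$. Treating the cases $|\hat s-s|\le\theta/2$ and $|\hat s-s|>\theta/2$ separately gives

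$$\min(2,|\zeta(u)-W|)\le\frac{|\hat T-T|}\theta+\Big(\frac{2|\hat T|}{\theta^2}+\frac4\theta\Big)|\hat s-s|.\tag{11}$$

By Cauchy–Schwarz, Steps 1 and 2, and Proposition B.6,
$$d(u)\le C_0\tau+C_\lambda\big(\eta(u)+M^{-1/2}\big).$$
Together with (10), this proves Theorem 1. For Theorem 2, choose $\lambda$ so large that the terms in $\tau$ contribute at most $\epsilon$ after squaring. ∎

### C.2 Proofs of the corollaries

**Corollary 1.** For $\delta>0$, at most $\delta^{-1}\log n$ eigenvalues of $Q$ exceed $\delta/\log n$, and the same is true of its diagonal entries. Let $V$ be spanned by the corresponding eigenvectors, and let $J$ omit the corresponding coordinates. Part (i) follows from Theorem 2 by taking $\delta$ small.

For (ii), let $(j,j')$ be a uniform pair of distinct coordinates, independent of everything else. Fix $c^2+c'^2=1$ and let $u=ce_j+c'e_{j'}$. Then $\zeta(u)=c\zeta(e_j)+c'\zeta(e_{j'})$ and $\mathbb E[u^\top Qu]\le2/p$. By Theorem 2 and the Cramér–Wold device, $(\zeta(e_j),\zeta(e_{j'}))$ converges in law to $N(0,I_2)$. The first two moments of the covered fraction therefore converge to $1-\alpha$ and $(1-\alpha)^2$. ∎

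**Corollary 2.** Gaussian integration by parts gives $P[x\hat f]=P[\nabla\hat f]$. So $\sqrt n\,u^\top(\tilde\beta-\hat\beta)$ has the form (9), with $u^\top\nabla\hat f$ in place of $(u^\top x)\rho$. Its second moment is at most $Ku^\top\Gamma u$. Inequality (11) holds for the new pivot once $2\theta^{-1}\sqrt n\,|u^\top(\tilde\beta-\hat\beta)|$ is added on the right. ∎

**Corollary 3.** If $P$ is invariant and the learner is equivariant under $O$, then $d(Ou)=d(u)$. For (i), average (4) over $j\in J_0$. For (ii), average it over a uniform orthogonal $O$ that fixes the range of $\Pi$ pointwise. The mean of $(Ou)^\top Q(Ou)$ is at most $\|\Pi u\|^2+1/(p-\operatorname{rank}\Pi)$. ∎

### C.3 Proofs of the supporting propositions

**Proposition B.1.** Fix $z$ and the data. Indices range over $[n]\setminus A$, which has $N\ge10$ elements. Let $I$ be a uniform subset of size $n/K-|A|$, and let $F=\phi(z;z_{[n]\setminus(A\cup I)})$. In this proof, expectations are over $I$ only.

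We have $U^{A\cup B}(z)=\mathbb E[F\mid B\subset I]$. Let $\pi_j=\mathbb P(B\subset I)$ for $|B|=j$. Since $n/K\ge6$, we have $\pi_1\ge1/(2K)$ and $\pi_2\ge1/(3K^2)$.

Put $g_k=D_kU^A(z)$. The size of $I$ is fixed, so $\sum_kg_k=0$. Consequently
$$\sum_kg_k^2=-\frac1{\pi_1}\mathbb E\Big[F\sum_{k\in I}g_k\Big],\qquad \mathbb E\Big(\sum_{k\in I}g_k\Big)^2=(\pi_1-\pi_2)\sum_kg_k^2.$$
Cauchy–Schwarz and $|F|\le1$ give $\sum_kg_k^2\le1/\pi_1\le2K$.

Next put $g_{kl}=D_lD_kU^A(z)$, which is symmetric in $k,l$. The zero-sum property for $A$ and for $A\cup\{k\}$ gives $\sum_{l\ne k}g_{kl}=-g_k$. So the symmetric array
$$\tilde g_{kl}=g_{kl}+\frac{g_k+g_l}{N-2}$$
has zero row sums. It is therefore orthogonal to every array of the form $c_k+c_l$, and it differs from $U^{A\cup\{k,l\}}(z)$ by such an array. With $S=\sum_{k\ne l}\tilde g_{kl}^2$ and $Y=\sum_{k,l\in I,\,k\ne l}\tilde g_{kl}$, this gives $S=\mathbb E[FY]/\pi_2$.

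In the expansion of $Y^2$, the products with two, one and no common indices sum to $2S$, $-4S$ and $2S$. Thus
$$\mathbb EY^2=2(\pi_2-2\pi_3+\pi_4)S\le2\pi_2S,$$
and $S\le2/\pi_2\le6K^2$. By the same orthogonality, $\sum_{k\ne l}g_{kl}^2=S+2\sum_kg_k^2/(N-2)\le7K^2$. ∎

**Proposition B.2.** The diagonal terms are at most $\mathbb EH_k^2$. For $k\ne l$,
$$\mathbb E[\Delta_kH_k\,\Delta_lH_l]=\mathbb E[\Delta_lH_k\,\Delta_kH_l]\le\tfrac12\mathbb E(\Delta_lH_k)^2+\tfrac12\mathbb E(\Delta_kH_l)^2.$$
Finally, $\Delta_lH_k=\Delta_l(H_k-H_{kl})$ and $\Delta_l$ is a contraction. ∎

**Proposition B.3.** For (i), let $w=P[xg]$. Then $\|w\|^2=P[(w^\top x)g]\le\|w\|\|g\|_P$. Likewise, for $G=P[(xx^\top-I_p)g]$,
$$\|G\|_F^2=P[(x^\top Gx-\operatorname{trace}G)g]\le\kappa^2\|G\|_F\|g\|_P.$$
For (ii), the event $|u^\top x|>t_n$ has probability at most $2n^{-20}$. Apply Hölder's inequality on this event with exponents $(4,4,2)$. For (iii), use (ii) with $Y=|g(z)|$ and maximize over $u$. ∎

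**Proposition B.4.** Apply Proposition B.2 with $H_k=a_kU^k(z_k)$ and $H_{kl}=a_kU^{kl}(z_k)$. With Proposition B.1, this gives $\mathbb ET^2\le1+2K$.

For $k\ge2$, the variable $a_kU^{1k}(z_k)$ does not depend on $z_1$. Hence
$$\sqrt n\,\Delta_1T=\xi_1+\Delta_1\sum_{k\ge2}\Delta_k\big(a_kD_1U^k(z_k)\big).$$
Apply Proposition B.2 with $H_{kl}=a_kD_1U^{kl}(z_k)$, and use (8) conditionally on $z_k$. The last sum has second moment $\lesssim n\cdot n^{-1}+n^2\cdot n^{-2}$, which gives the second bound.

The third bound follows from $|v-v_i|\le\theta^{-2}\|D_iU\|_P$ and Proposition B.1. For the fourth, write
$$\frac{\|r\|^2}n-R=\frac1n\sum_k\Delta_k(r_k^2)+\frac1n\sum_k(R^k-R).$$
For the first sum, use Proposition B.2 with $H_{kl}=U^{kl}(z_k)^2$. For the second, use $|R^k-R|\le2\|D_kU\|_P$. By Proposition B.1, both terms have second moment $\lesssim1/n$. ∎

**Proposition B.5.** Call a family of random variables $F(u)$ *small* if
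$$\mathbb E|F(u)|\lesssim(u^\top Bu)^{1/2}+n^{-1/2}\qquad\text{for all unit }u,$$
for a deterministic positive semidefinite $B$ with $\operatorname{trace}B\lesssim\log n$. It suffices to split the three quantities into a bounded number of small families. We then add the matrices and normalize the trace.

If a random vector $w$ does not depend on $u$ and $\mathbb E\|w\|^2\lesssim\log n$, then $u^\top w$ is small, with $B=\mathbb E[ww^\top]$. The same holds for $u^\top Gu$ if $\mathbb E\|G\|_F^2\lesssim\log n$, with $B=\mathbb E[G^\top G]$.

*Step 1: the first two quantities.* We have
$$\mathbb E_1\xi_1^2-R^1=u^\top\mathbb E_1[(x_1x_1^\top-I_p)r_1^2]u-(u^\top\mathbb E_1[x_1r_1])^2.$$
By Proposition B.3(i), the matrix has Frobenius norm at most $\kappa^2$ and the vector has norm at most one. So both terms are small. Next,
$$\sqrt n\,\mathbb E_1[\xi_1(v-v_1)]=u^\top w,\qquad w=\sqrt n\,\mathbb E_1[x_1r_1\Delta_1(v-v_1)].$$
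Propositions B.3(i) and B.4 and exchangeability give $\mathbb E\|w\|^2\le n\,\mathbb E(v-v_1)^2\lesssim1$.

*Step 2: splitting $\Lambda$.* For $k\ge2$, let
$$g_k=D_1U^k(z_k),\qquad h_k=D_kU^1(z_1).$$
These are the influence of $z_1$ on $r_k$ and the influence of $z_k$ on $r_1$. We have
$$\mathbb E_1[\xi_1\xi_k]=\mathbb E_1[a_1r_1\Delta_1\xi_k],\qquad \Delta_1\xi_k=\Delta_k(a_k\Delta_1g_k),\qquad r_1=U^{1k}(z_1)+h_k.$$
Since $a_1U^{1k}(z_1)$ does not depend on $z_k$, it follows that $\Lambda=\Lambda'+\Lambda''$, where
$$\Lambda'=\sum_{k\ge2}\Delta_k(a_k\,u^\top c_k),\qquad c_k=\mathbb E_1[x_1U^{1k}(z_1)\Delta_1g_k],$$
$$\Lambda''=\sum_{k\ge2}\mathbb E_1\big[a_1h_k\,\Delta_k(a_k\Delta_1g_k)\big].$$

*Step 3: $\Lambda'$ is small.* For distinct $k,l\ge2$, the vector $c_{kl}=\mathbb E_1[x_1U^{1kl}(z_1)\Delta_1D_1U^{kl}(z_k)]$ does not depend on $z_l$, and
$$c_k-c_{kl}=\mathbb E_1\big[x_1\,D_lU^{1k}(z_1)\,\Delta_1g_k\big]+\mathbb E_1\big[x_1\,U^{1kl}(z_1)\,\Delta_1D_lD_1U^k(z_k)\big].$$
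Apply Proposition B.3(i) to each term. Then sum over $l$, using the pointwise bound of Proposition B.1 inside $\mathbb E_1$. This gives
$$\|c_k\|^2\le\mathbb E_1g_k^2,\qquad \sum_l\|c_k-c_{kl}\|^2\le4K\,\mathbb E_1g_k^2+2\sum_l\mathbb E_1(D_lD_1U^k(z_k))^2.$$
By (8), the matrix
$$B'=\sum_k\mathbb E[c_kc_k^\top]+\sum_{k\ne l}\mathbb E[(c_k-c_{kl})(c_k-c_{kl})^\top]$$
has trace $\lesssim1$. All the vectors $c_k$ and $c_{kl}$ have norm at most 2. Use Proposition B.2 with $H_k=a_ku^\top c_k$ and $H_{kl}=a_ku^\top c_{kl}$, followed by Proposition B.3(ii). We obtain
$$\mathbb E\Lambda'^2\le t_n^2\,u^\top B'u+Cn^{-3},$$
so $\Lambda'$ is small.

*Step 4: $\Lambda''$ is small.* For a fixed point $z$, let
$$g(z)=D_1U^2(z),\qquad w(z)=\mathbb E_1[x_1h_2\,\Delta_1g(z)].$$
The function $g$ does not depend on $z_2$, and $g_2=g(z_2)$. So the term $k=2$ of $\Lambda''$ equals
$$a_2\,u^\top w(z_2)-P[(u^\top x)\,u^\top w(z)].$$
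Let $z_0$ be an independent observation. By exchangeability and Cauchy–Schwarz,
$$\mathbb E|\Lambda''|\le\sum_{z\in\{z_0,z_2\}}\big(n^2\,u^\top\mathbb E[w(z)w(z)^\top]u\big)^{1/2}.$$
It remains to show that $n^2\,\mathbb E\|w(z)\|^2\lesssim\log n$ for $z\in\{z_0,z_2\}$.

We have $\mathbb E_1h_2^2=\|D_2U^1\|_P^2$. Proposition B.3(iii) and Cauchy–Schwarz give
$$\|w(z)\|\le t_n\|D_2U^1\|_P\,(\mathbb E_1g(z)^2)^{1/2}+Cn^{-5}.$$
The factor $\|D_2U^1\|_P$ does not depend on $z_1$. Since $D_2U^1=D_2U-D_1D_2U$ and $|g|\le2$,
$$\mathbb E\big[\|D_2U^1\|_P^2\,\mathbb E_1g(z)^2\big]\le2\,\mathbb E\big[\|D_2U\|_P^2\,g(z)^2\big]+8\,\mathbb E\|D_1D_2U\|_P^2.$$
The last term is $\lesssim n^{-2}$ by (8). In the other term, $z$ and $\|D_2U\|_P$ are unchanged by permutations of $(z_i)_{i\in[n]\setminus\{2\}}$. Therefore
$$\mathbb E\big[\|D_2U\|_P^2\,g(z)^2\big]=\frac1{n-1}\mathbb E\Big[\|D_2U\|_P^2\sum_{i\ne2}(D_iU^2(z))^2\Big]\le\frac{2K}{n-1}\mathbb E\|D_2U\|_P^2\lesssim n^{-2}.$$
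Thus $n^2\,\mathbb E\|w(z)\|^2\lesssim t_n^2\lesssim\log n$. ∎

**Proposition B.6.** For 1-Lipschitz $\psi$, Stein's equation $F'(t)-tF(t)=\psi(t)-\mathbb E\psi(Z)$ has a solution with $|F|\le2$, $|F'|\le1$ and $|F''|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Differentiating the equation gives $|F(t)+tF'(t)|\le3$.

Put $\delta=v-v_1$, $W_1=v_1\mathbb E_1T$ and $Y=(\Delta_1T)^2+(1+T^2)\delta^2$. Both $T$ and $v$ are symmetric in the data, so Proposition B.4 gives
$$\mathbb EY=\mathbb E(\Delta_1T)^2+\frac1n\mathbb E\Big[(1+T^2)\sum_i(v-v_i)^2\Big]\lesssim\frac1n.$$
From $|\xi_i|\le|a_i|+1$ we get $\|T\|_{L^4}\lesssim\sqrt n$ and $\|Y\|_{L^2}\lesssim n$. By Proposition B.3(ii),

$$\sqrt n\,\mathbb E[|\xi_1|Y]\lesssim\sqrt{\log n/n}.\tag{12}$$

Since $W-W_1=v_1\Delta_1T+\delta T$, we have $(W-W_1)^2\lesssim Y$. Taylor's formula and the identity $v_1T=W_1+v_1\Delta_1T$ yield
$$vF(W)=v_1F(W_1)+v_1^2F'(W_1)\Delta_1T+\delta\{F(W_1)+W_1F'(W_1)\}+O(Y).$$

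By exchangeability, $\mathbb E[WF(W)]=\sqrt n\,\mathbb E[\xi_1vF(W)]$. The variables $v_1$ and $W_1$ do not depend on $z_1$. Also $\mathbb E_1\xi_1=0$ and $\sqrt n\,\mathbb E_1[\xi_1\Delta_1T]=\mathbb E_1\xi_1^2+\Lambda$. Substituting the expansion, and using (12) and Proposition B.5, we find
$$\mathbb E[WF(W)]=\mathbb E[v_1^2R^1F'(W_1)]+O(\eta(u)).$$
Finally, $1-v_1^2R^1=(1-R^1/\theta^2)_+$ and $\mathbb E|F'(W)-F'(W_1)|\lesssim n^{-1/2}$. Stein's equation gives the claim. ∎

### C.4 Proof of Theorem 3

Divide $\mathbb R^p$ into $2^q$ cells according to the signs $c(x)\in\{\pm1\}^q$ of the first $q$ coordinates. For $\chi:\{\pm1\}^q\to\{\pm1\}$, let $P_\chi$ be given by
$$y=\chi(c(x))+\theta\varepsilon,$$
where $\varepsilon$ is an independent uniform sign. The learner returns the response of the first training point in the cell of $x$, and returns zero if there is none. Then $|y-\hat f(x)|\le2$.

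**The generalization error is small.** A fit has mean squared error $2\theta^2$ on occupied cells and $1+\theta^2$ on empty cells. It is trained on $m=(K-1)2^q$ points, so its fraction of empty cells tends to $e^{1-K}$ in $L^1$. Its error therefore converges in $L^1$ to a constant that is at most
$$2\theta^2+e^{1-K}=(1/4+e)e^{-K}<3e^{-K}.$$
Its average squared residual on the held-out fold has the same limit. By Jensen's inequality, $\mathrm{Err}(\bar f)$ and $nL^2$ are bounded by the averages of these two quantities over the fits. Hence, uniformly in $\chi$ and $M$,

$$\mathbb P_\chi\big(\max\{nL^2,\mathrm{Err}(\bar f)\}\le3e^{-K}\big)\to1.\tag{13}$$

**The coefficients remain uncertain.** Draw $\chi$ uniformly at random. For $j\le q$,
$$\beta_j=\sqrt{2/\pi}\;2^{-q}\sum_cc_j\chi(c).$$
Condition on the full sample, on all auxiliary randomness, and on the values of $\chi$ in the occupied cells. This fixes $\check\beta_j$. The values of $\chi$ on the $N_0$ empty cells remain independent uniform signs, and $N_0/2^q\to e^{-K}$ in probability.

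Conditionally, $\sqrt n\beta_j$ is thus a constant plus a scaled sum of $N_0$ independent signs. Its variance is
$$\frac{2K}{\pi}\frac{N_0}{2^q}\ \longrightarrow\ \frac{2K}{\pi}e^{-K}.$$
By the central limit theorem, its largest conditional probability of lying in an interval of half-length $t\sqrt{3e^{-K}}$ converges in probability to $2\Phi(t\sqrt{3\pi/(2K)})-1$. This bound is the same for every $j\le q$. Combining it with (13) proves (6) with an average over $\chi$, and hence with a minimum.

For the last statement, take $\check\beta=\hat\beta$ and $t=1$. Since $3\pi/(2K)<1$, inequalities (3) and (6) show that $\max_\chi q^{-1}\sum_{j\le q}\sqrt{d(e_j)}$ is bounded away from zero for large $q$. By Jensen's inequality, so is $\max_\chi q^{-1}\sum_{j\le q}d(e_j)^2$. Since $q=\log_2(n/K)$, the claim follows. ∎
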